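# Rank Inequalities and Honest Confidence Bounds for Linked Component Models without Orthogonality

Claude

*Autonomous unpublished manuscript*

## Summary

A joint decomposition of related data sets reports how many components are shared by each subset of them. If the components are linearly independent but not necessarily orthogonal, these numbers are identifiable, yet one sharing structure can imitate another to any accuracy. We determine which linear summaries of the numbers have a lower confidence bound that is valid throughout the model and consistent in fixed dimension. The setting is a Gaussian spiked covariance model with known signal ranks, a known lower bound on signal strength, and any design that allows common and individual components. Such a bound exists if and only if the coefficients of the summary are, up to an additive term, the dimension function of an arrangement in a real-linear abelian category. For four data sets with unrestricted sharing, this amounts to submodularity and Ingleton's inequalities, and the bounds are obtained by counting eigenvalues of 31 explicit matrices. In the 2 by 2 factorial design, six summaries generate all those with an upper bound, and no main-effect rank has a valid consistent bound on either side. When the number of data sets is part of the input, no algorithm can decide whether a given summary has such a bound.

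*Some key words:* Data integration; Factorial design; Ingleton's inequality; One-sided inference; Partially shared subspace.

## 1. Introduction

### 1.1. Background

Studies that combine several high-dimensional data sets usually ask what the data sets have in common. A joint decomposition splits the signal into components and records which data sets carry each one. The resulting counts are then read as numbers of processes that are universal, or specific to a condition or technology.

Chen et al. (2022) formulated this model for a general design and estimated it by two-stage linked component analysis (2s-LCA). They require all components to be mutually orthogonal, and they observe that on real data this makes the estimates depend on the order of extraction. Biological processes need not be orthogonal, and linear independence is enough to identify the counts. We ask which statements about the counts can be made with a guaranteed error rate once orthogonality is dropped.

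### 1.2. Motivating Example

The four brain development data sets of Chen et al. (2022) cross cellular context, *in vivo* or *in vitro*, with technology, single cell or bulk. A central aim is to find the processes that occur only *in vivo*.

Take independent vectors $v,w,w'$. Let an *in vivo* component point along $v$, a single-cell component along $v+tw$, and an *in vitro* component along $v+tw'$. For $t\ne0$ nothing is common to the four data sets. As $t\to0$, the four signal spaces converge to
$$\operatorname{span}(v,w),\qquad \operatorname{span}(v),\qquad \operatorname{span}(v,w-w'),\qquad \operatorname{span}(v).$$
The limit has one common component, two individual components and no *in vivo* component. Every signal can stay strong along the way. Thus no sample size allows a valid test to reject the first structure when the second is true.

### 1.3. Existing Literature

Joint and individual components are estimated by JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018), and partially shared ones by SLIDE (Gaynanova & Li, 2019). Yang & Ma (2025) and Song et al. (2026) obtain rates that deteriorate as individual subspaces become aligned. Yoon et al. (2026) treat two spiked covariances with orthogonal shared and distinct parts. Kim & Jung (2026) give sequential tests for joint and partially shared components. To our knowledge, the summaries that can be inferred with no condition on angles have not been characterized.

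The link between one-sided inference and semicontinuity is due to Donoho (1988); see also Romano (2004). Failure of closedness is known for tensor models (de Silva & Lim, 2008) and for factorizations with fixed support (Le et al., 2023).

Our algebraic tools come from three sources. Limits of subspace tuples are degenerations of quiver representations (Riedtmann, 1986; Bongartz, 1995). Inequalities for dimensions of sums of subspaces were studied by Ingleton (1971), Hammer et al. (2000), Dougherty et al. (2009) and Kinser (2011). The passage from subadditive functions to dimensions on a functor category follows Auslander (1966) and Crawley-Boevey (1994), and is related to the Sylvester rank functions of Schofield (1985). Our encoding of word problems follows Kühne & Yashfe (2022), who prove undecidability for other classes of rank functions.

### 1.4. Contribution

We work in the Gaussian model of Assumptions 1 and 2, with known signal ranks and linearly independent components. Theorem 1 characterizes the linear summaries that have valid and consistent confidence bounds, for every design containing the common and individual patterns. The main step shows that the absence of a statistical obstruction forces the coefficients of a summary to be dimensions of sums of subobjects.

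Theorem 2 makes the answer explicit for four data sets with unrestricted sharing. Ingleton's inequality appears because five pairwise components can imitate a structure that no sequence of two-component merges reaches. Theorem 3 shows that no algorithm extends this classification to all numbers of data sets.

Section 2 gives the model and the procedure, Section 3 the theory, and Section 4 the consequences for factorial designs. Section 5 discusses limitations. The longer proofs are in the appendix.

## 2. Models

### 2.1. Model Formulation

Let there be $I\ge2$ data sets on the same $p$ features, and write $[I]=\{1,\dots,I\}$. A *pattern* is a subset of $[I]$. A *design* $\mathcal D$ is a family of patterns containing $\emptyset$, all singletons and $[I]$. The *unrestricted* design contains all patterns.

Data set $i$ has a signal space $U_i$ of dimension $d_i$. We suppose that
$$\mathbb R^p=\bigoplus_{S\in\mathcal D}V_S,\qquad U_i=\bigoplus_{S\ni i}V_S, \tag{1}$$
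where the sums are direct but need not be orthogonal. The space $V_\emptyset$ carries no signal. The vector $r$ with entries $r_S=\dim V_S$ is the *type*. It is determined by the signal spaces, by Möbius inversion of $\dim\bigcap_{i\in J}U_i=\sum_{S\supseteq J}r_S$.

A *summary* is a function
$$\varphi_f(r)=\sum_{S\in\mathcal D}f(S)\,r_S,\qquad f(\emptyset)=0 .$$
If $f$ is *additive*, that is, $f(S)=\sum_{i\in S}m_i$, then $\varphi_f=\sum_i m_id_i$ says nothing about sharing.

Fix $\alpha\in(0,1)$, and let each data set have at least $n$ samples. We call $f$ *certifiable* if, for every $p$ and $d_1,\dots,d_I$, there are statistics $L_n$ with two properties:

* *Honesty:* $\operatorname{pr}\{L_n\le\varphi_f(r)\}\ge1-\alpha$ for every $n$ and every parameter value.
* *Consistency:* $L_n\to\varphi_f(r)$ in probability at each parameter value.

Upper bounds correspond to $-f$.

### 2.2. Model Estimation

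Let $P_i$ be the orthogonal projection onto $U_i$, and $Q_i$ the projection onto the leading $d_i$ sample eigenvectors. Suppose that
$$\max_i\|Q_i-P_i\|_2\le\varepsilon \tag{2}$$
with probability at least $1-\alpha$. Lemma A.1 supplies such a radius, and any other valid radius may be used.

The second stage of 2s-LCA adds up the $Q_i$. We allow matrix weights. Given subspaces $X_1,\dots,X_I$ of $\mathbb R^q$, let $W_i$ be their orthogonal projections and put $g(S)=\dim\sum_{i\in S}X_i$.

**Algorithm 1.** Confidence bound from matrix-weighted projections.

**Result:** A lower confidence bound $L$ for $\varphi_g(r)$.

1. Compute $Q_1,\dots,Q_I$ and a radius $\varepsilon$ for (2).
2. Form $\sum_iW_i\otimes Q_i$ and $\omega=\|\sum_iW_i\|_2$.
3. Return the number $L$ of eigenvalues of $\sum_iW_i\otimes Q_i$ that exceed $\omega\varepsilon$.

No order of extraction is involved. Table 1 lists the weights for four data sets.

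| $q$ | Subspaces $X_1,\dots,X_4$, in any order | Number of functions $g$ |
|---|---|---|
| 1 | two, three or four copies of $\mathbb R$, and the rest zero | 11 |
| 2 | three distinct lines, and zero | 4 |
| 2 | three distinct lines, one of them repeated | 6 |
| 2 | four distinct lines | 1 |
| 2 | three distinct lines, and $\mathbb R^2$ | 4 |
| 3 | the coordinate axes, and the line through $(1,1,1)$ | 1 |
| 3 | the coordinate axes, and the plane orthogonal to $(1,1,1)$ | 4 |

Table 1: The 31 arrangements used for four data sets.

## 3. Theoretical Properties

Our assumptions are as follows.

**Assumption 1.** All observations are independent, and those of data set $i$ follow $N\{0,\sigma_i^2(\mathrm{Id}+\Gamma_i)\}$. The matrix $\Gamma_i$ is positive semidefinite with column space $U_i$, and its nonzero eigenvalues are at least $\lambda>0$. The numbers $d_i$, $\sigma_i>0$ and $\lambda$ are known.

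**Assumption 2.** The signal spaces satisfy (1), and are otherwise arbitrary.

A *tuple* $M=(E;U_1,\dots,U_I)$ is a finite-dimensional real vector space with $I$ subspaces. A morphism of tuples is a linear map that sends the $i$th subspace into the $i$th subspace. Let $T_S$ be the tuple with $E=\mathbb R$, $U_i=\mathbb R$ for $i\in S$, and $U_i=0$ otherwise. Model (1) says that the signal tuple is isomorphic to $\bigoplus_{S\in\mathcal D}T_S^{\,r_S}$. We call such tuples *$\mathcal D$-linked*.

Write $M\rightsquigarrow N$, and say that $M$ *mimics* $N$, if $N$ is a limit of tuples isomorphic to $M$. The limit is taken in a fixed ambient space, with the dimensions of the subspaces fixed. This relation depends only on isomorphism classes, is transitive, and is preserved by direct sums. For linked tuples we write $r\rightsquigarrow r'$.

**Lemma 1.** *The following relations hold.*

(i) $T_S\oplus T_R\rightsquigarrow T_{S\cup R}\oplus T_{S\cap R}$.

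(ii) *For $I=4$,*
$$T_{12}\oplus T_{13}\oplus T_{14}\oplus T_{23}\oplus T_{24}\rightsquigarrow T_1\oplus T_2\oplus T_{34}\oplus T_{123}\oplus T_{124}.$$

(iii) *For a subspace $E'\subseteq E$, we have $M\rightsquigarrow M|E'\oplus M/E'$. Here $M|E'$ has subspaces $U_i\cap E'$, and $M/E'$ has the images of the $U_i$ in $E/E'$.*

(iv) *If $M^+$ is obtained from $M$ by enlarging $U_i$ by one dimension, then $M^+\oplus T_{[I]\setminus i}\rightsquigarrow M\oplus T_{[I]}$.*

*Proof.* In each case let $t\to0$. For (i), place the two components along $v$ and $v+tw$.

For (ii), take a basis $x_1,x_2,y,z,w$ and the independent vectors
$$v_{12}=y+z+t^2x_1,\quad v_{13}=y,\quad v_{14}=z,\quad v_{23}=y+tw,\quad v_{24}=z-tw+t^2(x_1-x_2).$$
Since $v_{12}-v_{23}-v_{24}=t^2x_2$, the four signal spaces converge to
$$\operatorname{span}(y,z,x_1),\quad\operatorname{span}(y,z,x_2),\quad\operatorname{span}(y,w),\quad\operatorname{span}(z,w).$$
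This limit has the stated type.

For (iii), multiply $E'$ by $t$ and fix a complement of $E'$.

For (iv), let $v$ be the new direction, and let $\ell$ be a linear functional that vanishes on $U_i$ and has $\ell(v)=1$. On $E\oplus\mathbb Rz$, apply the map that fixes $z$ and sends $x\in E$ to $x+\ell(x)z/t$. It preserves $U_j\oplus\mathbb Rz$ for $j\neq i$. It sends $U_i+\mathbb Rv$ to $U_i+\mathbb R(tv+z)$, which converges to $U_i\oplus\mathbb Rz$. □

Call $f$ *monotone under mimicry* if $r\rightsquigarrow r'$ implies $\varphi_f(r)\ge\varphi_f(r')$ for all types supported on $\mathcal D$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. If $r\rightsquigarrow r'$, then, at any sample size, a test of level $\alpha$ for type $r$ has power at most $\alpha$ at every parameter of type $r'$. Moreover, $f$ is certifiable if and only if it is monotone under mimicry.*

*Proof.* Fix a parameter of type $r'$, and choose tuples of type $r$ that converge to its signal tuple. Conjugate each $\Gamma_i$ by rotations that tend to the identity and carry $U_i$ to the approximating spaces. At a fixed sample size, the laws of the data converge in total variation. This proves the first claim.

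It also shows that an honest bound satisfies $L_n\le\varphi_f(r)$ with probability at least $1-\alpha$ at the parameter of type $r'$. Consistency then forces $\varphi_f(r')\le\varphi_f(r)$.

Conversely, suppose that $f$ is monotone under mimicry. By Lemma A.1, there are radii $\varepsilon_n\to0$ for which (2) fails with probability at most $\min(\alpha,1/n)$. Let $L_n$ be the least value of $\varphi_f$ over the $\mathcal D$-linked tuples with dimensions $d_i$ whose projections are within $\varepsilon_n$ of the $Q_i$. Put $L_n=-\infty$ if there are none.

On event (2) the true tuple is a candidate, so $L_n$ is honest. On the same event, every candidate is within $2\varepsilon_n$ of the truth. There are finitely many types, and those that do not mimic the true type stay at a positive distance from the true tuple. Hence $L_n=\varphi_f(r)$ on (2) for all large $n$. □

**Lemma 3.** *Under (1) and on event (2), Algorithm 1 gives $L\le\varphi_g(r)$. Equality holds if $2\omega\varepsilon$ is below the smallest nonzero eigenvalue of $\sum_iW_i\otimes P_i$. If the $V_S$ are mutually orthogonal, that eigenvalue is bounded below by a positive constant depending only on the $W_i$.*

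*Proof.* The column space of $\sum_iW_i\otimes P_i$ is
$$\sum_iX_i\otimes U_i=\bigoplus_S\Big(\sum_{i\in S}X_i\Big)\otimes V_S,$$
which has dimension $\varphi_g(r)$. On (2), $\|\sum_iW_i\otimes(Q_i-P_i)\|_2\le\omega\varepsilon$. Weyl's inequality gives the first two claims. With orthogonal components, $\sum_iW_i\otimes P_i$ is an orthogonal direct sum of copies of the matrices $\sum_{i\in S}W_i$. □

Thus the procedure is valid without orthogonality. In the orthogonal model of Chen et al. (2022), it is exact on (2) once $\varepsilon$ is below a constant that does not depend on $p$ or the ranks.

The general characterization uses a wider notion of dimension. A *dimension category* is an essentially small real-linear abelian category with a function $\dim$, valued in $[0,\infty)$, that is additive on short exact sequences. Finite-dimensional real vector spaces are the basic example. Modules of finite von Neumann dimension are another. An *arrangement* is an object $X$ with subobjects $X_1,\dots,X_I$.

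**Theorem 1.** *Let $\mathcal D$ be any design containing $\emptyset$, the singletons and $[I]$. Under Assumptions 1 and 2, $f$ is certifiable if and only if there are an arrangement in a dimension category and real numbers $m_i$ such that*
$$f(S)=\dim\sum_{i\in S}X_i+\sum_{i\in S}m_i\qquad(S\in\mathcal D). \tag{3}$$
*For the unrestricted design, one can take $m_i=f([I])-f([I]\setminus i)$.*

*Proof.* By Lemma 2, certifiability is equivalent to monotonicity under mimicry. Lemma A.2 shows that (3) implies monotonicity, since mimicry does not change the additive term. Conversely, Lemma A.3 extends a monotone summary to all tuples, and Lemma A.4 builds the arrangement from that extension. □

For four data sets, ordinary subspaces suffice. Recall that $f$ is *submodular* if $f(S)+f(R)\ge f(S\cup R)+f(S\cap R)$ for all $S$ and $R$. *Ingleton's inequalities* are the six relabellings of
$$f(12)+f(13)+f(14)+f(23)+f(24)\ge f(1)+f(2)+f(34)+f(123)+f(124). \tag{4}$$
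They hold for the dimension function of any four subspaces over a field (Ingleton, 1971). We use two further published results.

* A nondecreasing submodular function on the subsets of $[4]$ that vanishes at $\emptyset$ and satisfies Ingleton's inequalities is a nonnegative combination of the functions in Table 1 and the four indicators $1(i\in S)$ (Hammer et al., 2000; see also Matúš & Studený, 1995).
* Let $M$ and $N$ be complex representations of an extended Dynkin quiver with the same dimension vector. Then $N$ lies in the orbit closure of $M$ if and only if $\dim\operatorname{Hom}(M,Z)\le\dim\operatorname{Hom}(N,Z)$ for every representation $Z$ (Bongartz, 1995).

**Theorem 2.** *Let $I=4$ and let the design be unrestricted. Under Assumptions 1 and 2, the following are equivalent:*

(a) *$f$ is certifiable;*

(b) *$f$ is submodular and satisfies Ingleton's inequalities;*

(c) *$f$ is an additive function plus a nonnegative combination of the 31 functions in Table 1.*

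*Furthermore, for types with the same $p$ and $d_i$, we have $2r\rightsquigarrow2r'$ if and only if $\varphi_g(r)\ge\varphi_g(r')$ for all 31 functions $g$.*

*Proof.* Lemma 1(i), (ii) and Lemma 2 show that (a) implies (b).

Given (b), subtract the additive function with $m_i=f([4])-f([4]\setminus i)$. This preserves (b), and submodularity makes the result nondecreasing. The first cited result gives (c).

Given (c), combine the outputs of Algorithm 1 with the same coefficients, using the radii $\varepsilon_n$ of Lemma 2, and add the known additive term. Lemma 3 gives (a).

In the last claim, necessity follows from Lemma A.2. For sufficiency, regard the complexified tuples $M$ and $N$, of types $r$ and $r'$, as representations of the four-subspace quiver, which is extended Dynkin. For a representation $Z$ with maps $\zeta_i:Z_i\to Z_0$,
$$\dim\operatorname{Hom}(T_S,Z)=\dim Z_0-g_Z(S)+\sum_{i\in S}\dim\ker\zeta_i,\qquad g_Z(S)=\dim\sum_{i\in S}(\operatorname{im}\zeta_i)^\perp .$$
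Hence $\dim\operatorname{Hom}(N,Z)-\dim\operatorname{Hom}(M,Z)=\varphi_{g_Z}(r)-\varphi_{g_Z}(r')$. This is nonnegative, because $g_Z$ satisfies (b) and therefore (c). By Bongartz's theorem, $N$ is a limit of complex tuples isomorphic to $M$. Viewing $\mathbb C^p$ as $\mathbb R^{2p}$ gives $2r\rightsquigarrow2r'$. □

Condition (4) cannot be omitted. Let $f$ equal 2 on singletons, 3 on pairs other than $34$, and 4 on all other nonempty sets. This function is submodular, but the two sides of (4) are 15 and 16. So no sequence of the merges in Lemma 1(i), even with extra components, reproduces Lemma 1(ii).

**Theorem 3.** *Under Assumptions 1 and 2, there is no algorithm that, given $I$ and a function $f$ from the subsets of $[I]$ to $\{0,1,2,3\}$, decides whether $f$ is certifiable in the unrestricted design.*

*Proof.* There is a finitely presented torsion-free group with unsolvable word problem (Collins & Miller, 1999). Given a word $w$ in its generators, Lemma A.5 constructs a finite list of functions that contains a certifiable one if and only if $w\neq1$. An algorithm for certifiability would therefore solve the word problem. □

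## 4. Analysis of Factorial Designs

### 4.1. The 2 by 2 Design

Return to Section 1.2. The design consists of the empty, individual and common patterns, together with the two rows and two columns of the 2 by 2 table. Let $a$ be the common rank, $b_1,b_2$ the ranks for the two contexts, and $c_1,c_2$ those for the two technologies. Since the signal ranks are known, the individual ranks can be eliminated. Up to a known constant, every summary is then
$$u=x_0a+x_1b_1+x_2b_2+x_3c_1+x_4c_2 .$$

**Corollary 1.** *Under Assumptions 1 and 2 for this design, $u$ has an honest consistent upper bound if and only if it is a nonnegative combination of*
$$a,\quad a+b_1,\quad a+b_2,\quad a+c_1,\quad a+c_2,\quad 3a+b_1+b_2+c_1+c_2. \tag{5}$$
*In particular, none of $b_1,b_2,c_1,c_2$ has an honest consistent bound on either side.*

*Proof.* By Lemma 2, an upper bound exists exactly when $r\rightsquigarrow r'$ implies $u(r)\le u(r')$. By Lemma 1(i), two suitable individual components mimic any main-effect component together with an empty one, so $x_1,\dots,x_4\ge0$. Applying Lemma 1(i) twice, any three distinct main-effect components mimic one common and two individual components. So $x_0$ is at least the sum of any three of $x_1,\dots,x_4$.

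Subtract $\min_{1\le k\le4}x_k$ times the last summary in (5). The remainder is a nonnegative combination of the first five.

Conversely, the first five summaries are dimensions of intersections of signal spaces, and the last is $\sum_id_i-\dim\sum_iU_i$. All six are upper semicontinuous. □

The data can therefore limit the number $a+b_1$ of processes carried by both *in vivo* data sets. They cannot certify that any of these processes is absent *in vitro* by way of a positive honest lower bound on $b_1$, provided $p\ge\sum_id_i$. Indeed, the type with only individual components then mimics every type.

### 4.2. Crossed and Nested Designs

Mimicry also affects least squares. Fix a type $r$ and sample sizes $n_i\ge d_i$. Let $\mathcal M$ consist of the arrays $(\sum_{S\ni i}G_SF_{Si})_{i\le I}$, with arbitrary matrices $G_S\in\mathbb R^{p\times r_S}$ and $F_{Si}\in\mathbb R^{r_S\times n_i}$.

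**Proposition 1.** *Every data array has a nearest point in $\mathcal M$ if and only if any two patterns with positive rank are nested or disjoint.*

*Proof.* Nearest points always exist exactly when $\mathcal M$ is closed. Under the stated condition, the patterns of positive rank containing a given $i$ form a chain. Working from large patterns to small, we may take $G_S$ orthonormal and orthogonal to $G_R$ for every $R\supsetneq S$. The $F_{Si}$ are then bounded on bounded subsets of $\mathcal M$, and compactness gives closedness.

Otherwise, two patterns of positive rank overlap without being nested. Lemma 1(i) gives a limit of type $r'\ne r$ whose signal spaces still span $\sum_{S\ne\emptyset}r_S$ dimensions. An array with these column spaces lies in the closure of $\mathcal M$. If it lay in $\mathcal M$, a dimension count would force the columns of the $G_S$ to be independent and to span each signal space. That would give $r'=r$. □

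## 5. Discussion

Without orthogonality or a lower bound on angles, the sharing structure remains identifiable, but honest and consistent inference on its linear summaries is confined to those in (3). Any procedure with a guarantee for another summary must rely on a further assumption.

Three limitations should be noted. First, consistency is defined in fixed dimension, although Lemma 3 and the testing bound in Lemma 2 hold at every $p$ and $n$. Second, we have not optimized the power of Algorithm 1. Third, for five or more data sets we have not shown that finite-dimensional weights suffice in (3). Subobjects can be intersected, so inequalities proved by that means, such as those of Dougherty et al. (2009), remain necessary. Theorem 3 concerns an unbounded number of data sets and does not exclude a finite classification for a particular $I$.

## Appendix

### Technical Details

**Lemma A.1.** *Put $\eta=[p^{1/2}+\{2\log(2I/\alpha)\}^{1/2}]/n^{1/2}$ and $\delta=2\eta+\eta^2$. Under Assumption 1, (2) holds with probability at least $1-\alpha$ for $\varepsilon^2=2\delta/\{(1-\delta)\lambda\}$ if $\delta<1$, and for $\varepsilon=1$ otherwise.*

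*Proof.* Rescale so that $\sigma_i=1$, and assume $\delta<1$. By the Gaussian singular value bounds of Davidson & Szarek (2001), with probability at least $1-\alpha$ all sample covariances satisfy
$$(1-\delta)(\mathrm{Id}+\Gamma_i)\preceq\hat\Sigma_i\preceq(1+\delta)(\mathrm{Id}+\Gamma_i).$$
For a unit vector $u$ in the kernel of $Q_i$, it follows that
$$(1-\delta)(1+\lambda\|P_iu\|^2)\le u^T\hat\Sigma_iu\le1+\delta .$$
Finally, $\|P_i-Q_i\|_2=\|P_i(\mathrm{Id}-Q_i)\|_2$, because the ranks agree. □

**Lemma A.2.** *For an arrangement in a dimension category, $g(S)=\dim\sum_{i\in S}X_i$ is monotone under mimicry.*

*Proof.* Let $K=(K_1,\dots,K_I)$ be real matrices of sizes $k\times l_i$. Define $\rho(K)$ as the dimension of the image of the morphism $\bigoplus_iX_i^{\,l_i}\to X^k$ that they induce. Additivity of dimension gives two rules.

1. Replacing each $K_i$ by $GK_iH_i$ does not increase $\rho$. In particular, neither does passing to submatrices with a common set of rows.
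2. If the $K_i$ are block lower triangular with a common row partition, then $\rho(K)$ is at least the sum of its values on the diagonal blocks. Equality holds if they are block diagonal.

Consequently, if the $K_i$ are basis matrices of a tuple of type $r$, then $\rho(K)=\varphi_g(r)$.

Let $r\rightsquigarrow r'$, with basis matrices $K_i$ and $K_i'$. For every $t>0$ there are matrices $G,H_i$ with $\|GK_iH_i-K_i'\|_2<t$. They can be chosen as semialgebraic functions of $t$, and such functions have Puiseux expansions at zero (Bochnak et al., 1998). After replacing $t$ by a power of $t$, we obtain
$$G(t)K_iH_i(t)=K_i'(t).$$
Here $G$ and $H_i$ are Laurent series, and $K_i'(t)$ is a power series with constant term $K_i'$.

Choose $m$ so that $t^mG$ and all $t^mH_i$ are power series. For a matrix power series $F$, let $F^{[k]}$ be the block lower triangular matrix of multiplication by $F$ modulo $t^k$. Then
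$$(t^mG)^{[k]}\,K_i^{[k]}\,(t^mH_i)^{[k]}=\{t^{2m}K_i'(t)\}^{[k]}.$$
For $k>2m$, the right side contains $K_i'(t)^{[k-2m]}$ as a submatrix. The two rules give $k\rho(K)\ge(k-2m)\rho(K')$. Let $k\to\infty$. □

**Lemma A.3.** *If $f$ is monotone under mimicry, there is a real function $\varphi$ on isomorphism classes of all tuples such that:*

* *$\varphi(T_S)=f(S)$ for $S\in\mathcal D$;*
* *$\varphi(M\oplus N)=\varphi(M)+\varphi(N)$;*
* *$\varphi(M)\ge\varphi(N)$ whenever $M\rightsquigarrow N$.*

*Proof.* We first show that, for every tuple $Z$, there are $\mathcal D$-linked tuples $Y,Z^+,Z^-$ with
$$Z^+\rightsquigarrow Z\oplus Y\rightsquigarrow Z^-. \tag{A.1}$$
Repeated use of Lemma 1(iii) gives $Z\rightsquigarrow\bigoplus_kT_{S_k}$ for some patterns $S_k$. Let $Y$ be the sum of $T_{\{i\}}$ over all pairs $(k,i)$ with $i\notin S_k$, together with sufficiently many copies of $T_\emptyset$. By Lemma 1(i), $Z\oplus Y$ mimics a sum $Z^-$ of copies of $T_{[I]}$ and $T_\emptyset$. In a large enough ambient space, a generic perturbation makes the $I$ subspaces of $Z\oplus Y$ independent. This gives a sum $Z^+$ of copies of the $T_{\{i\}}$ and $T_\emptyset$, and proves (A.1).

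By the Krull–Schmidt theorem, each tuple $M$ has a well-defined class $[M]$ in the real vector space $\mathcal G$ whose basis is the set of isomorphism classes of indecomposable tuples. Let $\mathcal H$ be the span of the $[T_S]$ with $S\in\mathcal D$. Let $\mathcal K$ be the convex cone generated by the differences $[M]-[N]$ with $M\rightsquigarrow N$. By (A.1), both $[Z]$ and $-[Z]$ lie in $\mathcal H+\mathcal K$. Hence $\mathcal G=\mathcal H+\mathcal K$.

We claim that the linear functional $\varphi_f$ on $\mathcal H$ is nonnegative on $\mathcal H\cap\mathcal K$. For a fixed finite set of generators of $\mathcal K$, the nonnegative coefficient vectors that give an element of $\mathcal H$ form a rational polyhedral cone. So it suffices to consider integer coefficients. Taking direct sums, it suffices to consider a single relation $M\rightsquigarrow N$ with $[M]-[N]\in\mathcal H$.

In that case $M\cong M_0\oplus Z$ and $N\cong N_0\oplus Z$, where $M_0$ and $N_0$ are $\mathcal D$-linked. Applying the relation $k$ times gives $M_0^k\oplus Z\rightsquigarrow N_0^k\oplus Z$. Adding $Y$ and using (A.1),
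$$M_0^k\oplus Z^+\rightsquigarrow N_0^k\oplus Z^- .$$
Both sides are $\mathcal D$-linked, so
$$k\varphi_f(M_0)+\varphi_f(Z^+)\ge k\varphi_f(N_0)+\varphi_f(Z^-).$$
Letting $k\to\infty$ proves the claim.

The M. Riesz extension theorem states that, when $\mathcal G=\mathcal H+\mathcal K$, a linear functional on $\mathcal H$ that is nonnegative on $\mathcal H\cap\mathcal K$ extends to one on $\mathcal G$ that is nonnegative on $\mathcal K$. This extension is the required $\varphi$. □

**Lemma A.4.** *Let $\varphi$ be as in Lemma A.3, and put $m_i=\varphi(T_{[I]})-\varphi(T_{[I]\setminus i})$. Then $S\mapsto\varphi(T_S)-\sum_{i\in S}m_i$ is the dimension function of an arrangement in a dimension category.*

*Proof.* Subtracting $\sum_im_i\dim U_i$ from $\varphi$ preserves additivity and monotonicity, so we may assume that all $m_i=0$. By Lemma 1(iv), enlarging a subspace of a tuple then cannot decrease $\varphi$. Put $c=\varphi(T_{[I]})$ and $\psi(M)=c\dim E-\varphi(M)$, so that $\psi(T_{[I]})=0$.

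A morphism $\gamma:M\to N$ with image $E'$ has cokernel $C=N/E'$. We claim that
$$\psi(N)\le\psi(M)+\psi(C). \tag{A.2}$$
By Lemma 1(iii), $\psi(N)\le\psi(N|E')+\psi(C)$. Enlarge the subspaces of $M$ to the preimages under $\gamma$ of those of $N$. This does not increase $\psi$, and it produces a tuple isomorphic to $N|E'\oplus T_{[I]}^{\,\dim\ker\gamma}$. Hence $\psi(N|E')\le\psi(M)$, which proves (A.2).

Write $h_M=\operatorname{Hom}(M,\cdot)$. Let $\mathcal A$ be the category of functors, from tuples to real vector spaces, that are cokernels of maps $h_N\to h_M$. Because the category of tuples is additive and has cokernels, $\mathcal A$ is abelian, exactness in $\mathcal A$ is pointwise, and each $h_M$ is projective (Auslander, 1966; Freyd, 1966). By Yoneda's lemma, every object $F$ has a resolution
$$0\to h_C\to h_N\to h_M\to F\to0,$$
where $C$ is the cokernel of a morphism $M\to N$. Define
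$$\dim F=\psi(M)-\psi(N)+\psi(C).$$
By Schanuel's lemma and additivity of $\psi$, this does not depend on the resolution. By the horseshoe lemma, it is additive on short exact sequences. By (A.2), it is nonnegative. Thus $\mathcal A$ is a dimension category, and $\dim h_M=\psi(M)$.

The functor $h_{T_S}$ sends a tuple to $\bigcap_{i\in S}U_i$, and $h_{T_\emptyset}$ sends it to $E$. So $Y=h_{T_\emptyset}$ has dimension $c$, and its subobjects $Y_i=h_{T_{\{i\}}}$ satisfy
$$\dim\bigcap_{i\in S}Y_i=c-\varphi(T_S).$$
In the opposite category, the quotients $X_i=Y/Y_i$ are subobjects of $X=Y$. Their sum over $S$ is $Y/\bigcap_{i\in S}Y_i$, which has dimension $\varphi(T_S)$. □

**Lemma A.5.** *Given a finite presentation of a torsion-free group $G$ and a word $w$, one can compute $I$ and a finite list of functions from the subsets of $[I]$ to $\{0,1,2,3\}$. The list contains a function that is certifiable in the unrestricted design if and only if $w\ne1$ in $G$.*

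*Proof.* By introducing generators for inverses and subwords, present $G$ with generators $g_0=1,g_1=w,g_2,\dots,g_m$ and relations $g_c=g_bg_a$ for $(a,b,c)$ in a finite set $\mathcal R$. Include $(a,0,a)$ and $(0,a,a)$ in $\mathcal R$ for all $a$.

Index the data sets by $e_1,e_2,e_3$ and the pairs $(jk,a)$, where $jk\in\{12,23,13\}$ and $0\le a\le m$. List all functions $f$ with values in $\{0,1,2,3\}$ that satisfy the following conditions.

1. $f(\emptyset)=0$, every singleton has value 1, and $f(e_1,e_2,e_3)=f([I])=f([I]\setminus i)=3$ for every $i$.
2. Each set $\{e_j,e_k,(jk,a)\}$, and each of its two-element subsets, has value 2.
3. The set $\{(12,a),(23,b),(13,c)\}$ has value 2 whenever $(a,b,c)\in\mathcal R$.
4. The set $\{(13,0),(13,1)\}$ has value 2.

Suppose that a listed $f$ is certifiable. By Theorem 1 and condition 1, it is the dimension function of an arrangement, with no additive term. Pass to the Serre quotient by the objects of dimension zero. An inclusion of objects of equal dimension is then an equality.

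By condition 1, the subobjects $E_j=X_{e_j}$ form a direct sum. By condition 2, $X_{jk,a}$ is the graph of $-\theta_{jk,a}$ for an isomorphism $\theta_{jk,a}:E_j\to E_k$. The sum $X_{12,a}+X_{23,b}$ is the kernel of
$$(\theta_{23,b}\theta_{12,a},\ \theta_{23,b},\ \mathrm{Id}):E_1\oplus E_2\oplus E_3\to E_3 ,$$
and has dimension 2. Condition 3 therefore gives $\theta_{13,c}=\theta_{23,b}\theta_{12,a}$ for $(a,b,c)\in\mathcal R$.

Put $\tau_a=\theta_{13,0}^{-1}\theta_{13,a}$. Using the triples $(a,0,a)$, $(0,b,b)$ and $(0,0,0)$, we obtain $\tau_c=\tau_b\tau_a$ for $(a,b,c)\in\mathcal R$. So $g_a\mapsto\tau_a$ defines a homomorphism from $G$ to the automorphisms of $E_1$. If $w=1$, then $X_{13,1}=X_{13,0}$, contradicting condition 4.

Conversely, suppose that $w\ne1$, and let $\mathcal N$ be the group von Neumann algebra of $G$. Right $\mathcal N$-modules have a dimension that is additive on short exact sequences and satisfies $\dim\mathcal N=1$ (Lück, 2002, Theorem 6.7). The subquotients of finite powers of $\mathcal N$ thus form a dimension category. In $X=\mathcal N^3$, let $X_{e_j}$ be the $j$th summand. Let $X_{jk,a}$ consist of the vectors with some $x\in\mathcal N$ in position $j$, with $-g_ax$ in position $k$, and with zero in the remaining position.

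For $g\neq1$, left multiplication by $1-g$ is injective on $\mathcal N$. This is because $g$ has infinite order and elements of $\mathcal N$ have square-summable coefficients. Its cokernel therefore has dimension zero.

Regard the pairs $(jk,a)$ in a set $S$ as edges, labelled $g_a$, of a graph on three vertices. The quotient $X/\sum_{i\in S}X_i$ is a direct sum over the connected components of this graph. A component contributes zero if it contains a vertex $j$ with $e_j\in S$. Otherwise it contributes $\mathcal N/\sum_g(1-g)\mathcal N$, where $g$ runs over the products of labels around cycles at a base vertex. This has dimension 1 if all these products are trivial, and dimension 0 if not.

Hence the dimension function of the arrangement takes values in $\{0,1,2,3\}$. The same description verifies conditions 1–3, and verifies condition 4 because $w\ne1$. By Theorem 1, this function is certifiable. □

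## References

Auslander, M. (1966). Coherent functors. In *Proceedings of the Conference on Categorical Algebra*. Springer, pp. 189–231.

Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bongartz, K. (1995). Degenerations for representations of tame quivers. *Annales Scientifiques de l'École Normale Supérieure* 28, 647–668.

Chen, H., Caffo, B., Stein-O'Brien, G., Liu, J., Langmead, B., Colantuoni, C. & Xiao, L. (2022). Two-stage linked component analysis for joint decomposition of multiple biologically related data sets. *Biostatistics* 23, 1200–1217.

Collins, D. J. & Miller, C. F. (1999). The word problem in groups of cohomological dimension 2. In *Groups St Andrews 1997 in Bath, I*. Cambridge University Press, pp. 211–218.

Crawley-Boevey, W. (1994). Additive functions on locally finitely presented Grothendieck categories. *Communications in Algebra* 22, 1629–1639.

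Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, pp. 317–366.

de Silva, V. & Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications* 30, 1084–1127.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics* 16, 1390–1420.

Dougherty, R., Freiling, C. & Zeger, K. (2009). Linear rank inequalities on five or more variables. arXiv:0910.0284.

Feng, Q., Jiang, M., Hannig, J. & Marron, J. S. (2018). Angle-based joint and individual variation explained. *Journal of Multivariate Analysis* 166, 241–265.

Freyd, P. (1966). Representations in abelian categories. In *Proceedings of the Conference on Categorical Algebra*. Springer, pp. 95–120.

Gaynanova, I. & Li, G. (2019). Structural learning and integrative decomposition of multi-view data. *Biometrics* 75, 1121–1132.

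Hammer, D., Romashchenko, A., Shen, A. & Vereshchagin, N. (2000). Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences* 60, 442–464.

Ingleton, A. W. (1971). Representation of matroids. In *Combinatorial Mathematics and its Applications*. Academic Press, pp. 149–167.

Kim, K. & Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Kinser, R. (2011). New inequalities for subspace arrangements. *Journal of Combinatorial Theory A* 118, 152–161.

Kühne, L. & Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Le, Q.-T., Riccietti, E. & Gribonval, R. (2023). Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications* 44, 503–529.

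Lock, E. F., Hoadley, K. A., Marron, J. S. & Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *The Annals of Applied Statistics* 7, 523–542.

Lück, W. (2002). *L²-Invariants: Theory and Applications to Geometry and K-Theory*. Springer.

Matúš, F. & Studený, M. (1995). Conditional independences among four random variables I. *Combinatorics, Probability and Computing* 4, 269–278.

Riedtmann, C. (1986). Degenerations for representations of quivers with relations. *Annales Scientifiques de l'École Normale Supérieure* 19, 275–301.

Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the t-test, and related problems. *Scandinavian Journal of Statistics* 31, 567–584.

Schofield, A. H. (1985). *Representations of Rings over Skew Fields*. Cambridge University Press.

Song, X., Yang, Y. & Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

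Yang, Y. & Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Yoon, C., Kim, M., Jung, S. & Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.
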